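\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Db}{\boldsymbol{\Delta}}
\newcommand{\Ecal}{\mathcal{E}}
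\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Te}{\mathcal{T}^e}
\newcommand{\Reg}{\mathcal{R}^{\gamma}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\ofu}{\texttt{OFU-DMNL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ucb}{ucb}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Last Greedy Step Suffices:\\
A Short Regret Proof for Diversified Multinomial Logit Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ann, Hwang and Oh (2026) introduced diversified multinomial logit (DMNL) contextual bandits and stated a $(1-\frac1{e+1})$-approximate regret bound of $\Ot(d\sqrt{T/K})$ for their greedy algorithm \ofu, where $d$ is the feature dimension, $K$ the assortment size and $T$ the horizon. Their proof restores submodularity of an optimistic objective, then applies the classical greedy theorem, a matrix Chernoff inequality and the minimax regret analysis of MNL bandits. We give a self-contained proof that uses none of these steps. Under the theorem's boundedness assumption and for $K\ge2$, every full assortment containing the most relevant item already attains the ratio $1-\frac1{e+1}$. The last greedy step always examines such an assortment, so the usual optimism argument applies directly. The proof also shows that the algorithm's exploration rounds can be deleted, which removes every additive term from the bound. If they are kept, one additive term of the original statement has to be squared. We prove the corrected statement and show by example that the correction is unavoidable.
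\end{abstract}

\section{Introduction}

A recommender that displays $K$ items at a time has to learn from clicks which sets its users like. In the multinomial logit (MNL) model, the click probability depends only on the separate utilities of the displayed items. The \emph{diversified} MNL (DMNL) model of \citet{ann2026} also rewards the variety of the set, with an unknown weight. The best assortment can then no longer be found by sorting. Their algorithm, \ofu, builds the assortment greedily from an optimistic reward $\tilde R_t$, and their main theorem bounds its regret against the fraction
\[
\gamma:=1-\frac1{e+1}=\frac{e}{e+1}
\]
of the optimal reward.

The difficulty is that the greedy procedure evaluates partial assortments, while feedback arrives only for complete ones. Moreover, the confidence bonus can destroy the submodularity on which a step-by-step analysis relies. \citet{ann2026} deal with this by assuming a strict form of submodularity and exploring at random until it outweighs the bonus.

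We avoid the difficulty by never looking at a partial assortment. Whatever the first $K-1$ steps do, one of the complete assortments $S'$ compared in the last step has true reward at least $\gamma$ times that of the optimal assortment $S_t^*$. Therefore the offered assortment $S_t$ satisfies
\begin{equation}\label{eq:chain}
\gamma R_t(S_t^*)\le R_t(S')\le\tilde R_t(S')\le\tilde R_t(S_t),
\end{equation}
and it remains to add up the confidence widths of assortments that were actually offered.

The contributions of this paper are the following.
\begin{itemize}
\item \textbf{Approximation without submodularity.} The first inequality in Eq.~\eqref{eq:chain} follows from boundedness and Cauchy--Schwarz (Theorem~\ref{thm:approx}). For $K\ge8$ it holds for every full assortment, so only $K\le7$ needs a statistical analysis.

\item \textbf{A short regret proof.} For $K\le7$ all choice probabilities exceed an absolute constant, and one determinant estimate gives the rate $\Ot(d\sqrt{T/K})$ (Theorem~\ref{thm:regret}). A scalar recursion counts the exploration rounds. We use no lemma of \citet{ann2026} and no result from the bandit literature.

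\item \textbf{The correct additive term.} The original statement charges order $\sqrt d/(l\omega)$ for exploration, where $l$ is a lower bound on the diversity weight and $\omega$ is the strictness of submodularity. This is false uniformly in $l$ and $\omega$ (Theorem~\ref{thm:lower}). The right order is $d/(\sigma_0l^2\omega^2)$, with $\sigma_0$ the non-degeneracy constant. Without the exploration rounds there is no additive term.
\end{itemize}

\section{Related Work}

\paragraph{DMNL bandits.}
The model, the algorithm and the regret theorem are due to \citet{ann2026}; we follow the numbering of their arXiv version. Theirs is the only earlier proof we know. It shows that the optimistic log-odds are monotone and submodular outside exploration rounds, applies the theorem of \citet{nemhauser1978}, and converts the result into a ratio of rewards. It then counts exploration rounds with the matrix inequality of \citet{tropp2011}, and appeals to the proof of Theorem~2 of \citet{lee2024} for the remaining regret. Appendices~\ref{app:approx} and~\ref{app:upper} replace all of these steps.

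\paragraph{Contextual MNL bandits.}
\citet{lee2024} obtained the rate $\Ot(d\sqrt{T/K})$ for exact regret in the MNL model, with an online estimator adapted from \citet{zhang2023}. We need only the older method of bounding the curvature of the loss by its worst case \citep{filippi2010,oh2021} and summing widths with a determinant \citep{hazan2007,abbasi2011}. \citet{ann2026} quote their confidence bound from \citet{lee2024}. That bound is stated for features of norm at most $1$, whereas the features here have norm up to $\sqrt2$, so we prove one in Appendix~\ref{app:aux}. Its ingredients are known: the online Newton recursion \citep{hazan2007,zhang2016}, a comparison of Hessians in the manner of \citet{bach2010}, and Ville's inequality, which \citet{lee2025} also apply to this estimator.

\paragraph{Approximate regret.}
Competing with a fraction of the optimum is customary in submodular and combinatorial bandits \citep{yue2011,chen2013}. \citet{tajdini2024} point out that this benchmark can be so weak that random play has negative regret. Our case $K\ge8$ is an instance of their observation. For $K=2$, in contrast, random play can have linear regret (Appendix~\ref{app:lower}).

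\section{Preliminaries}

\subsection{Notations and Definitions}
Write $[n]=\{1,\dots,n\}$ and $\|\xb\|_{\mathbf A}^2=\xb^\top\mathbf A\xb$. The order $\succeq$ is the positive semidefinite order. Let $\Wcal$ be the Euclidean unit ball of $\RR^{d+1}$, and let $\ub=[\mathbf 0_d,1]$ be the last coordinate vector. The notation $\Ot$ hides absolute constants and logarithmic factors.

\subsection{Problem Setting}

\paragraph{DMNL contextual bandits.}
There are $N\ge K$ items. An assortment is a set of at most $K$ items, and it is \emph{full} if it has exactly $K$. Round $t$ starts with features $\xb_{t1},\dots,\xb_{tN}\in\RR^d$ and a diversity score $g_t$ on assortments. Both are shown to the agent and may depend on the past. Put $\zb_{ti}(S)=[\xb_{ti},g_t(S)]$ for $i\in S$, and $\zb_{t0}(S)=\mathbf 0$ for the outside option. Define
\[
p_t(i\mid S,\wb)=\frac{\exp(\zb_{ti}(S)^\top\wb)}{\sum_{j\in S\cup\{0\}}\exp(\zb_{tj}(S)^\top\wb)},\qquad i\in S\cup\{0\}.
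\]
The agent offers $S_t$ and sees a choice $i_t\sim p_t(\cdot\mid S_t,\wb^*)$, where $\wb^*=[\thetab^*,\lambda^*]$ is unknown. The expected reward is the probability of a click:
\begin{equation}\label{eq:reward}
R_t(S)=\frac{\Psi_t(S)}{1+\Psi_t(S)},\qquad
\Psi_t(S)=e^{\lambda^*g_t(S)}\sum_{i\in S}\exp(\xb_{ti}^\top\thetab^*).
\end{equation}

\paragraph{$\gamma$-approximate regret.}
Let $S_t^*$ maximize $R_t$ over assortments. With $\gamma=e/(e+1)$ throughout, the quantity to be bounded is
\[
\Reg(T)=\sum_{t=1}^T\bigl(\gamma R_t(S_t^*)-R_t(S_t)\bigr).
\]

\begin{assumption}[Boundedness]\label{as:bdd}
We have $\|\wb^*\|_2\le1$, $\|\xb_{ti}\|_2\le1$, $0\le g_t\le1$, and $\lambda^*>l$ for some $l>0$.
\end{assumption}

This is Assumption~1 of \citet{ann2026}. Their model also takes $g_t$ to be monotone and submodular, which we do not need.

\section{Main Results}

\subsection{Approximation Guarantee of the Last Greedy Step}

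\begin{theorem}[One item completes any assortment]\label{thm:approx}
Let Assumption~\ref{as:bdd} hold.
\begin{enumerate}
\item[(a)] If $K\ge8$, every full assortment $S$ has $R_t(S)\ge\gamma$.
\item[(b)] For every $K\ge1$ and every set $A$ of $K-1$ items, there is an item $j\notin A$ with $R_t(A\cup\{j\})\ge\gamma R_t(S_t^*)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}.

\begin{remark}[A norm bound is necessary]
No constant ratio holds for greedy selection with unbounded parameters, even when they are known. Take $K=2$ and three items with the same utility $\xb_i^\top\thetab^*=r$. Let $g$ be $0$ on $\emptyset$, $0.7$ on $\{1\}$, $0.6$ on $\{2\}$ and $\{3\}$, $0.9$ on $\{1,2\}$ and $\{1,3\}$, and $1$ otherwise. This function is monotone and submodular. Greedy selection starts with item~$1$, so its ratio tends to $e^{-\lambda^*/10}$ as $r\to-\infty$. Thus the offline guarantee in Theorem~1 of \citet{ann2026} cannot hold for all parameters. Its proof applies the multiplicative bound of \citet{nemhauser1978} to $\log\Psi_t$, which equals $-\infty$ at $\emptyset$ and can be negative elsewhere. We make no claim about the sharper constant in that offline statement; their regret proof uses $e/(e+1)$.
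\end{remark}

\subsection{Algorithm}

Algorithm~\ref{alg} restates \ofu\ from \citet{ann2026}.

\begin{algorithm}[ht]
\caption{\ofu\ \citep{ann2026}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\Lambda$, $\eta$, $\nu$ and radii $\alpha_t$. Set $\Hb_1=\Lambda\Ib$ and pick $\wb_1\in\Wcal$.
\For{$t=1,\dots,T$}
  \If{$\alpha_t\|\ub\|_{\Hb_t^{-1}}\ge\nu\hat\lambda_t$, where $\hat\lambda_t=\ub^\top\wb_t$,}
    \State Draw $S_t$ uniformly from the full assortments.
  \Else
    \State From $S_t=\emptyset$, repeat $K$ times: add an item $j\notin S_t$ maximizing $\tilde R_t(S_t\cup\{j\})$.
  \EndIf
  \State Offer $S_t$, observe $i_t$, and compute $\wb_{t+1}$ and $\Hb_{t+1}$ by Eq.~\eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Parameter estimation.}
Abbreviate $\zb_{ti}=\zb_{ti}(S_t)$. Let $\mub_t(\wb)$ and $\Gb_t(\wb)$ be the mean and covariance of $\zb_{ti}$ under $i\sim p_t(\cdot\mid S_t,\wb)$. The loss $\ell_t(\wb)=-\log p_t(i_t\mid S_t,\wb)$ has gradient $\mub_t(\wb)-\zb_{ti_t}$ and Hessian $\Gb_t(\wb)$.\footnote{The sum displayed for $\ell_t$ by \citet{ann2026} must be read as including the outside option, as their identity $\nabla^2\ell_t=\Gb_t$ requires.} With $\tilde\Hb_t=\Hb_t+\eta\Gb_t(\wb_t)$, the update is
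\begin{equation}\label{eq:update}
\wb_{t+1}=\argmin_{\wb\in\Wcal}\Bigl\{\nabla\ell_t(\wb_t)^\top\wb+\frac1{2\eta}\|\wb-\wb_t\|^2_{\tilde\Hb_t}\Bigr\},
\qquad \Hb_{t+1}=\Hb_t+\Gb_t(\wb_{t+1}).
\end{equation}

\paragraph{Optimistic construction.}
Let $\ucb_t(\zb)=\zb^\top\wb_t+\alpha_t\|\zb\|_{\Hb_t^{-1}}$. The optimistic reward $\tilde R_t(S)$ is given by Eq.~\eqref{eq:reward} with $\Psi_t(S)$ replaced by $\sum_{i\in S}\exp(\ucb_t(\zb_{ti}(S)))$.

\paragraph{Adaptive exploration.}
Let $\Te\subseteq[T]$ be the set of rounds in which the test in line~3 succeeds. We call these \emph{exploration rounds} and the others \emph{greedy rounds}.

\paragraph{Parameters.}
Fix $\delta\in(0,1)$. We allow any deterministic nondecreasing positive radii and any $\Lambda$ with
\begin{equation}\label{eq:params}
\eta=\tfrac12\log(K+1)+2,\qquad \Lambda\ge180,\qquad
\alpha_t^2\ge4\Lambda+C_0\bigl(d\log(t+1)+\log(2/\delta)\bigr),
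\end{equation}
where $C_0\ge2$ is the absolute constant of Lemma~\ref{lem:conf}. This covers the settings of \citet{ann2026}. Their theorem has $\Lambda=84\sqrt{(d+1)\eta}$ and their appendix has $\Lambda=84\sqrt2(d+1)\eta$; both exceed $180$. Their radius of order $\sqrt d\log t\log K$ qualifies once its unspecified constant is large enough, with the logarithms read as $\log(1+\cdot)$.

\subsection{Regret Bound}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
There is $\sigma_0>0$ such that, in every round, a uniformly random full assortment $S$ satisfies
$\EE_S\bigl[\frac1K\sum_{i\in S}\zb_{ti}(S)\zb_{ti}(S)^\top\bigr]\succeq\sigma_0\Ib$.
\end{assumption}

\paragraph{Discussion of assumptions.}
\citet{ann2026} assume that the features span $\RR^d$ and that $g_t$ is not constant on full assortments. They use this only through the inequality above, which defines the constant $\sigma_0$ in their theorem. They also assume that $g_t$ is \emph{$\omega$-strict submodular} for some $\omega\in(0,1)$: if $S\subseteq S'$ have different scores, then the marginal gain of a new item at $S'$ is at most $1-\omega$ times its gain at $S$. In our upper bound, $\omega$ enters only through the algorithm's setting $\nu=\omega/2$.

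Under these assumptions, their Theorem~3 states the high-probability bound
\begin{equation}\label{eq:printed}
\Reg(T)=\Ot\left(\frac{\sqrt K(d+1)}{K+1}\sqrt T+\frac1\kappa\Bigl((d+1)^2+\frac{\sqrt d}{l\omega}\Bigr)\right).
\end{equation}
Here $\kappa$ is the least value of $p_t(i\mid S,\wb)\,p_t(0\mid S,\wb)$ over rounds, assortments, items and $\wb=[\thetab,\lambda]$ with $\|\thetab\|_2\le1$ and $0\le\lambda\le1$. In particular $\kappa K\le1$. Their appendix displays a further factor $1/(K\sigma_0)$ on the last term. We begin by determining how large that term has to be.

\begin{theorem}[Lower bound for the cost of exploration]\label{thm:lower}
Let $d\ge2$, $0<l\le1/5$, $0<\omega<1$ and $0<\sigma_0\le1/(60d)$. There is an instance with $K=2$, satisfying all the assumptions just described, on which Algorithm~\ref{alg} with Eq.~\eqref{eq:params} and $\nu=\omega/2$ has
\[
\PP\bigl(\Reg(T)\ge T/50\bigr)\ge1-\delta-e^{-T/5000}
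\qquad\text{for every } T\le\frac{d}{240\,\sigma_0l^2\omega^2}.
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:lower}.}
Fix $d$, $\sigma_0$ and a small $\delta$, let $l\omega\to0$, and take the largest permitted $T$. Since $\kappa$ is bounded below for $K=2$, Eq.~\eqref{eq:printed} would give $\Ot(\sqrt T)$, whereas the regret is linear in $T$. The cause is a missing square root in Lemma~E.2 of \citet{ann2026}, which bounds $\|\ub\|_{\Hb_t^{-1}}$ by $\lambda_{\min}(\Hb_t)^{-1}$ in place of $\lambda_{\min}(\Hb_t)^{-1/2}$. With the root restored, their count of exploration rounds becomes $\Ot(d/(\kappa K\sigma_0l^2\omega^2))$. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower} and is not used in the upper bound.

\begin{theorem}[Regret upper bound of \ofu]\label{thm:regret}
Let Assumption~\ref{as:bdd} hold, and run Algorithm~\ref{alg} with Eq.~\eqref{eq:params}.
\begin{enumerate}
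\item[(a)] If $K\ge8$, then $\Reg(T)\le0$. If $K\le7$, then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:main}
\Reg(T)\le43\,\alpha_T\sqrt{(d+1)T\log(T+1)}+|\Te|.
\end{equation}
Both claims remain true, with $\Te=\emptyset$, if every round is made greedy.
\item[(b)] Suppose also that Assumption~\ref{as:nondeg} holds, $\nu=\omega/2$ with $\omega\in(0,1)$, and $\alpha_T=\Ot(\sqrt d)$. Then for every $K$, with probability at least $1-\delta$,
\[
\Reg(T)\le\Ot\left(\frac{\sqrt K(d+1)}{K+1}\sqrt T+\frac{d}{\sigma_0l^2\omega^2}\right).
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:regret}.}
Part~(b) is the theorem of \citet{ann2026} with its exploration term corrected. The algorithm, the ratio $\gamma$ and the leading term are the same. The term $(d+1)^2/\kappa$, the submodularity assumptions and their additional failure probability have disappeared. The remaining additive term is no larger than their repaired count, and by Theorem~\ref{thm:lower} it is tight up to logarithms. It is absorbed by the leading term once $T\ge(\sigma_0l^2\omega^2)^{-2}$, so Eq.~\eqref{eq:printed} holds as printed from that horizon on. If the exploration rounds are deleted, part~(a) gives $\Ot(d\sqrt{T/K})$, and hence Eq.~\eqref{eq:printed}, at every horizon under Assumption~\ref{as:bdd} alone. The proof is in Appendix~\ref{app:upper}.

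\section{Conclusion}
The $(1-\frac1{e+1})$-approximate regret of \ofu\ is controlled by optimism in its last greedy step. This gives an elementary proof of the regret theorem and shows that the guarantee requires neither submodularity nor random exploration. It also shows a limit of the benchmark: the ratio is attained without any credit for the diversity of the offered set. To measure what an algorithm gains by learning diversity, one needs a larger ratio or a comparison with the greedy solution itself.

\appendix

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Drop the index $t$, and note that $1/R=1+1/\Psi$ and $1/\gamma=1+1/e$.

(a) A full assortment has $\Psi(S)\ge K/e\ge e$, because $8>e^2$.

(b) For $K=1$, take $\{j\}=S^*$. For $K\ge2$, choose $j\notin A$ so that $S=A\cup\{j\}$ contains an item of largest weight $v=\max_i\exp(\xb_i^\top\thetab^*)$. If $A$ already contains one, any $j$ will do. Put $a=\|\thetab^*\|_2$ and $b=\lambda^*$, so that $a^2+b^2\le1$, and let $m=(K-1)e^{-a}$. Then
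\[
\Psi(S)\ge m+v,\qquad \Psi(S^*)\le Ke^bv .
\]
Define $P,Q>0$ by $P^2=m/e$ and $Q^2=(1+1/e)/(Ke^b)$. By Cauchy--Schwarz,
\[
\frac1{\gamma R(S^*)}\ge\Bigl(1+\frac1e\Bigr)\Bigl(1+\frac1{Ke^bv}\Bigr)
=1+\frac{P^2}m+\frac{Q^2}v\ge1+\frac{(P+Q)^2}{m+v}.
\]
The right side is at least $1/R(S)$ provided $P+Q\ge1$, which we now check.

If $K\ge3$, then AM--GM and $a+b\le\sqrt2$ give
\[
(P+Q)^4\ge16P^2Q^2\ge\tfrac{32}3(1+1/e)\,e^{-1-\sqrt2}>1.3 .
\]
If $K=2$, then $P\ge0.6065\,e^{-a/2}$ and $Q\ge0.827\,e^{-b/2}$. The tangent to $e^{-s/2}$ at the point where it equals $0.7$ shows that $e^{-s/2}\ge0.949-0.35s$ for all $s$. Since $a^2+b^2\le1$,
\[
P+Q\ge0.949\,(0.6065+0.827)-0.35\sqrt{0.6065^2+0.827^2}>1.360-0.359>1.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{app:lower}

Here and below, the \emph{confidence event} is
\[
\Ecal=\bigl\{\|\wb_t-\wb^*\|_{\Hb_t}\le\alpha_t\text{ for all }t\bigr\}.
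\]
For $K\le7$ it has probability at least $1-\delta/2$ (Lemma~\ref{lem:conf}). Put $\beta_t=\alpha_t\|\ub\|_{\Hb_t^{-1}}$. The exploration test reads $\beta_t\ge\nu\hat\lambda_t$, and on $\Ecal$ we have $|\hat\lambda_t-\lambda^*|\le\beta_t$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $\eb_1,\dots,\eb_d$ be the standard basis and $\epsilon=\sqrt{60\sigma_0}\le d^{-1/2}$. Take $\thetab^*=0.9\eb_1$ and $\lambda^*=2l$. For each $j\in\{2,\dots,d\}$ and each sign, include one \emph{good} item $0.8\eb_1\pm0.6\eb_j$ and nineteen \emph{bad} items $-0.8\eb_1\pm0.6\eb_j$. In every round, let $g(S)=\epsilon$ if $S$ contains a good item and $g(S)=0$ otherwise.

Assumption~\ref{as:bdd} holds, the features span $\RR^d$, and $g$ is monotone, submodular and not constant on pairs. It is $\omega$-strict because all marginal gains vanish once the score is positive. A uniform pair contains a good item with probability at most $1/10$.

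By sign symmetry, the matrix in Assumption~\ref{as:nondeg} splits into the block $\frac{0.36}{d-1}\Ib\succeq\sigma_0\Ib$ on coordinates $2,\dots,d$ and a block on the first and last coordinates. On the latter, a uniform item of a uniform pair takes each of the values $(-0.8,0)$ and $(0.8,\epsilon)$ with probability at least $1/20$. So the quadratic form of that block at $(s,r)$ is at least
\[
\frac{(0.8s)^2+(0.8s+\epsilon r)^2}{20}\ge\frac{(0.8s)^2+(\epsilon r)^2}{60}\ge\sigma_0(s^2+r^2).
\]

\emph{Every round explores on $\Ecal$.} For $t\le T$, the bound on $T$ gives
\[
\ub^\top\Hb_t\ub\le\Lambda+T\epsilon^2\le\frac{\Lambda+d}{(\omega\lambda^*)^2}\le\frac{\alpha_t^2}{(\omega\lambda^*)^2}.
\]
Since $\|\ub\|_{\Hb_t}\|\ub\|_{\Hb_t^{-1}}\ge1$, we get $\beta_t\ge\omega\lambda^*$. Hence on $\Ecal$ we have $\nu\hat\lambda_t\le\frac\omega2(\lambda^*+\beta_t)\le\beta_t$.

\emph{Exploration has linear regret.} Two good items have $\Psi\ge2e^{0.72}>4$, so $\gamma R(S^*)>0.58$. Two bad items have $\Psi=2e^{-0.72}<1$, so a uniform pair has mean reward at most $0.9\cdot0.5+0.1=0.55$. Draw the $T$ independent uniform pairs in advance. By Hoeffding's inequality, their rewards sum to at most $0.56T$ with probability at least $1-e^{-T/5000}$. On this event and $\Ecal$, the regret is at least $0.02T$.
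\end{proof}

\section{Regret Upper Bound of Algorithm~\ref{alg}}\label{app:upper}

\subsection{Technical Lemmas}

Both lemmas assume $K\le7$, Assumption~\ref{as:bdd} and Eq.~\eqref{eq:params}. The vectors $\zb_{ti}$, $i\in S_t\cup\{0\}$, have norms at most $\sqrt2$ and pairwise distances at most $2$, and
\begin{equation}\label{eq:recip}
\frac1{p_t(i\mid S_t,\wb)}=\sum_{j\in S_t\cup\{0\}}\exp\bigl((\zb_{tj}-\zb_{ti})^\top\wb\bigr).
\end{equation}
Put $\kappa_0=60^{-2}$ and $\tau_t=\tr\bigl(\Hb_t^{-1}(\Hb_{t+1}-\Hb_t)\bigr)$.

\begin{lemma}\label{lem:pot}
We have $\Hb_{t+1}\succeq\Hb_t+\kappa_0\zb_{ti}\zb_{ti}^\top$ for each $i\in S_t$, and $\sum_{s\le t}\tau_s\le2(d+1)\log(t+1)$.
\end{lemma}

\begin{proof}
For $\wb\in\Wcal$, Eq.~\eqref{eq:recip} shows that each probability $p_i=p_t(i\mid S_t,\wb)$ is at least $1/(8e^2)>1/60$. The covariance $\Gb_t(\wb)$ equals $\sum_{i<j}p_ip_j(\zb_{ti}-\zb_{tj})(\zb_{ti}-\zb_{tj})^\top$. Keeping only the pair $\{0,i\}$ proves the first claim.

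Since $\tr\Gb_s(\wb)\le2\le\Lambda$, we have $\tau_s\le1$ and $\Hb_{t+1}\preceq(t+1)\Hb_1$. Now multiply the inequalities $e^{\tau_s/2}\le1+\tau_s\le\det\Hb_{s+1}/\det\Hb_s$ over $s\le t$.
\end{proof}

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:nondeg} hold and $\nu=\omega/2$. Outside an event of probability $\delta/2$, the event $\Ecal$ implies
\[
|\Te|\le\frac4{\sigma_0}\Bigl(\frac{9\alpha_T^2}{\kappa_0l^2\omega^2}+1+\log\frac2\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Define
\[
\phi_t=\ub^\top\Hb_t^{-1}\ub,\qquad
Y_t=\max_{i\in S_t}\frac{(\zb_{ti}^\top\Hb_t^{-1}\ub)^2}{2\|\Hb_t^{-1}\ub\|_2^2}\in[0,1],
\]
and let $\zb$ attain the maximum. By Lemma~\ref{lem:pot}, the Sherman--Morrison formula and $\|\Hb_t^{-1}\ub\|_2\ge\phi_t$,
\[
\phi_{t+1}\le\phi_t-\frac{\kappa_0(\zb^\top\Hb_t^{-1}\ub)^2}{1+\kappa_0\|\zb\|^2_{\Hb_t^{-1}}}\le\phi_t-\kappa_0Y_t\phi_t^2,
\qquad\text{so}\qquad \frac1{\phi_{t+1}}\ge\frac1{\phi_t}+\kappa_0Y_t .
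\]
On $\Ecal$, an exploration round has $\alpha_t\sqrt{\phi_t}\ge\nu\hat\lambda_t\ge\nu(l-\alpha_t\sqrt{\phi_t})$, and thus $1/\phi_t\le9\alpha_T^2/(l\omega)^2$. Using this at the last exploration round gives
\[
\sum_{t\in\Te}Y_t\le\frac{9\alpha_T^2}{\kappa_0l^2\omega^2}+1 .
\]
In an exploration round, condition on everything before $S_t$ is drawn. Assumption~\ref{as:nondeg} gives $\EE Y_t\ge\sigma_0/2$, so $\EE e^{-Y_t}\le1-\EE Y_t/2\le e^{-\sigma_0/4}$. Hence $\exp\sum_{t\in\Te}(\sigma_0/4-Y_t)$ has expectation at most $1$. By Markov's inequality, $\sigma_0|\Te|/4\le\sum_{t\in\Te}Y_t+\log(2/\delta)$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
The algorithm offers only full assortments, so Theorem~\ref{thm:approx}(a) settles $K\ge8$. Let $K\le7$ and work on $\Ecal$. For every $\zb$, Cauchy--Schwarz gives
\begin{equation}\label{eq:ucb}
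0\le\ucb_t(\zb)-\zb^\top\wb^*\le2\alpha_t\|\zb\|_{\Hb_t^{-1}}.
\end{equation}
In a greedy round, let $A$ consist of the first $K-1$ chosen items, and let $S'=A\cup\{j\}$ be given by Theorem~\ref{thm:approx}(b). By Eq.~\eqref{eq:ucb} and the choice of the last item,
\[
\gamma R_t(S_t^*)\le R_t(S')\le\tilde R_t(S')\le\tilde R_t(S_t).
\]
Lemma~\ref{lem:pot} gives $\|\zb_{ti}\|_{\Hb_t^{-1}}\le60\sqrt{\tau_t}$ for $i\in S_t$. So by Eq.~\eqref{eq:ucb}, the log-odds of $\tilde R_t(S_t)$ exceed those of $R_t(S_t)$ by at most $120\alpha_t\sqrt{\tau_t}$. The logistic function is $\frac14$-Lipschitz, so this round contributes at most $30\alpha_t\sqrt{\tau_t}$ to the regret. An exploration round contributes at most $1$. Therefore
\[
\Reg(T)\le30\alpha_T\sum_{t\le T}\sqrt{\tau_t}+|\Te|\le30\alpha_T\sqrt{2(d+1)T\log(T+1)}+|\Te|,
\]
by Cauchy--Schwarz and Lemma~\ref{lem:pot}. This is Eq.~\eqref{eq:main}. The exploration test was not used, so (a) is proved.

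Part~(b) follows from Lemma~\ref{lem:count} and a union bound, because $\sqrt K/(K+1)\ge\sqrt7/8$ for $1\le K\le7$.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

This appendix proves the confidence bound, an ingredient that \citet{ann2026} take from the literature.

\begin{lemma}\label{lem:conf}
There is an absolute constant $C_0\ge2$ such that, under Assumption~\ref{as:bdd} and Eq.~\eqref{eq:params} with $K\le7$, we have $\PP(\Ecal)\ge1-\delta/2$ for any rule that selects $S_t$ before $i_t$ is drawn.
\end{lemma}

\begin{proof}
For $K\le7$ we have $2.34\le\eta\le3.04$. By Eq.~\eqref{eq:recip}, replacing $\wb$ by $\wb'$ multiplies each choice probability by at most $e^{2\|\wb-\wb'\|_2}$. A variance is the minimum of $\sum_ip_i(y_i-y)^2$ over $y$, so
\begin{equation}\label{eq:compare}
\Gb_t(\wb')\preceq e^{2\|\wb-\wb'\|_2}\,\Gb_t(\wb).
\end{equation}
Fix $t$, and write $\Gb=\Gb_t(\wb_t)$, $\xib=\nabla\ell_t(\wb_t)$, $\Db=\wb_t-\wb^*$ and $\hb=\wb_{t+1}-\wb_t$. Set
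\[
V_t=\|\Db\|^2_{\Hb_t},\qquad q=\|\Db\|_{\Gb}^2,\qquad n=\|\xib\|^2_{\Hb_t^{-1}},\qquad \bar\tau_t=\tr(\Hb_t^{-1}\Gb).
\]
Both $\xib$ and $\Db$ have norm at most $2$, so $q\le8$ and $n\le4/\Lambda$.

\emph{One step.} The point $\wb_{t+1}$ is the projection of $\wb_t-\eta\tilde\Hb_t^{-1}\xib$ onto $\Wcal$ in the norm of $\tilde\Hb_t$. Projection does not increase the distance to $\wb_t$ or to $\wb^*$, so
\[
\|\hb\|^2_{\tilde\Hb_t}\le\eta^2n,\qquad
\|\Db+\hb\|^2_{\tilde\Hb_t}\le V_t+\eta q-2\eta\,\xib^\top\Db+\eta^2n .
\]
The first inequality gives $\|\hb\|_{\Gb}^2\le\eta n$ and $\|\hb\|_2\le2\eta/\Lambda\le0.034$. By Eq.~\eqref{eq:compare}, it follows that $\bar\tau_t\le1.08\,\tau_t$ and $\Hb_{t+1}\preceq\tilde\Hb_t-(\eta-1.08)\Gb$. Also $\|\Db+\hb\|_{\Gb}^2\ge0.99q-100\|\hb\|_{\Gb}^2$. Combining these bounds,
\[
V_{t+1}-V_t\le Z:=1.1q-2\eta\,\xib^\top\Db+620n .
\]

\emph{Drift and variance.} Let $\EE_t$ average over $i_t$, given everything up to the selection of $S_t$. Note that $q$ and $\bar\tau_t$ are then fixed. We have $\EE_t\xib=\mub_t(\wb_t)-\mub_t(\wb^*)$, so Eq.~\eqref{eq:compare} yields
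\[
\EE_t\,\xib^\top\Db=\int_0^1\|\Db\|^2_{\Gb_t(\wb_t-r\Db)}\,dr\ge q\int_0^1e^{-4r}\,dr\ge0.245q .
\]
Comparing the probabilities at $\wb^*$ with those at $\wb_t$ gives $\EE_t\xib\xib^\top\preceq e^4\Gb$. Thus $\EE_t(\xib^\top\Db)^2\le e^4q$ and $\EE_tn\le e^4\bar\tau_t$. Since $2\eta\cdot0.245>1.14$, there is an absolute constant $C\ge1$ with
\[
|Z|\le C,\qquad \EE_tZ\le-0.04q+C\bar\tau_t,\qquad \EE_tZ^2\le C(q+\bar\tau_t).
\]
Take $c=0.04/C$. As $e^y\le1+y+y^2$ for $|y|\le1$, the terms in $q$ cancel and $\EE_te^{cZ}\le1+\bar\tau_t\le e^{\bar\tau_t}$.

\emph{Conclusion.} The process $\exp\bigl(c(V_t-V_1)-\sum_{s<t}\bar\tau_s\bigr)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$. Otherwise, $V_1\le4\Lambda$ and Lemma~\ref{lem:pot} give, for all $t$,
\[
V_t\le4\Lambda+c^{-1}\bigl(2.16\,(d+1)\log t+\log(2/\delta)\bigr).
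\]
This is at most $\alpha_t^2$ for $C_0=5/c$.
\end{proof}

\end{document}
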